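# THE OPTIMAL RATE OF VECTOR EXTRAPOLATION FOR ANALYTIC ITERATIONS AND FOR THE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the limit of an analytic iteration in $\mathbb R^p$ can be found from its first $n$ terms. At an attracting fixed point, an explicit extension of Henrici's transformation has error at most $\exp(-(c+o(1))n^{1+1/p})$, where $c$ is an explicit function of the eigenvalues of the Jacobian. If these are nonzero and satisfy a Diophantine condition, no sequence transformation can guarantee a larger constant. For the optimal-step gradient method on an analytic strongly convex function, with $p\ge2$, the same transformation has error $O(\exp(-c'n^{p/(p-1)}))$ from every starting point. No method that uses the iterates and a fixed number of derivatives at them achieves a larger exponent on all such problems.

*Key words and phrases*: Henrici's transformation, vector extrapolation, gradient method, lower bounds.

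## 1. Introduction

Vector extrapolation estimates the limit $x^*$ of a sequence $(x_n)$ in $\mathbb R^p$ from its first terms, without altering the process that generates it. We consider two processes, each with its residuals $g_n$. The first is the fixed point iteration

$$x_{n+1}=F(x_n),\qquad g_n=x_{n+1}-x_n. \tag{1.1}$$

The second is the gradient method with optimal step,

$$x_{n+1}=x_n-\lambda_ng_n,\qquad g_n=\nabla f(x_n),\qquad f(x_{n+1})=\min_\lambda f(x_n-\lambda g_n), \tag{1.2}$$

where

$$f \text{ is real analytic on }\mathbb R^p\text{ and }\nabla^2f\ge mI\text{ for some }m>0. \tag{1.3}$$

Norms of vectors and tensors are Euclidean. *Geometric* convergence means an error $O(q^n)$ with $q<1$.

Henrici's transformation [7] is the combination $\sum\gamma_ix_i$ of $p+1$ consecutive terms of (1.1) for which $\sum\gamma_i=1$ and $\sum\gamma_ig_i=0$. Rhanizar [12] applied this rule to (1.2). He obtained an error $o(\|x_n-x^*\|)$, provided that the Gram determinant of $p$ consecutive normalized gradients stays away from zero. This raises two questions: what can be done without such a hypothesis, and how much acceleration is possible at all?

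For scalar sequences, inverse interpolation of increasing degree goes back to Germain-Bonne [6], and Trojan [16] gave upper and lower bounds for acceleration. We claim no novelty for $p=1$. For vector sequences, methods of fixed order improve the geometric rate under independence assumptions [15]. The nonlinear analyses in [13, 14] contain a term due to the nonlinearity or a global nondegeneracy assumption. Quadratic convergence is obtained by restarting, which changes the sequence (see the survey [9]). We know of no earlier determination of the best rate for a given nonlinear vector iteration.

The transformation studied here is as follows. Let $i,j$ run over $\lfloor\sqrt n\rfloor,\dots,n$, put $R_n=1/n+2\max_i\|g_i\|$, and let

$$Q_n(\gamma)=\sum_{i,j}\gamma_i\gamma_j\frac{\langle g_i,g_j\rangle}{R_n^2-\langle g_i,g_j\rangle}=\sum_{k\ge1}R_n^{-2k}\Big\|\sum_i\gamma_i\,g_i^{\otimes k}\Big\|^2. \tag{1.4}$$

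Let $Q_n^*$ be the minimum of $Q_n$ under the constraint $\sum\gamma_i=1$. For any minimizer $\gamma$, set

$$\hat h_n=\sum_i\gamma_ix_i. \tag{1.5}$$

This is always defined, and it requires no further evaluation of $F$ or $f$. Henrici's rule annihilates the term $k=1$ of (1.4). Formula (1.5) is a kernel interpolation of $x$ as a function of $g$. Kernel interpolation has been used for Richardson extrapolation in [11].

For $\mu=(\mu_1,\dots,\mu_d)$ with $|\mu_i|<1$, put

$$c(\mu)=\frac d{d+1}\Big(d!\prod_{i=1}^d\log\frac1{|\mu_i|}\Big)^{1/d},$$

with $c(\mu)=\infty$ if some $\mu_i=0$.

Section 2 contains four theorems. Theorems 2.1 and 2.2 bound the error of $\hat h_n$ for every geometrically convergent analytic iteration (1.1), and for every sequence (1.2) under (1.3). Theorem 2.3 shows that the constant $c(\mu)$ is optimal at attracting fixed points with Diophantine eigenvalues. Theorem 2.4 shows that the exponent $p/(p-1)$ is optimal for the gradient method, for a generic Hessian and most starting points near the minimizer. We do not determine the best constant for the gradient method. Section 3 gives examples.

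## 2. Convergence acceleration results

For a polynomial or power series, $\|\cdot\|_1$ denotes the sum of the moduli of the coefficients. This norm is submultiplicative.

Given $b\in(0,\infty)^d$, list the nonzero multi-indices $\alpha_1,\alpha_2,\ldots\in\mathbb N^d$ so that the weights $t_j=\langle b,\alpha_j\rangle$ are nondecreasing. Put $S_N=t_1+\dots+t_N$ and $S_0=0$. The number of weights below $t$ is asymptotic to $t^d/(d!\,b_1\cdots b_d)$. Hence

$$t_N\le d\lceil N^{1/d}\rceil\max_i b_i,\qquad S_N\sim\frac d{d+1}(d!\,b_1\cdots b_d)^{1/d}N^{1+1/d}. \tag{2.1}$$

### 2.1. *Acceleration of fixed point iterations*

**THEOREM 2.1.** *Let the sequence (1.1) converge geometrically to $x^*$, and let $F$ be analytic near $x^*$. Let $\mu_1,\dots,\mu_d$, $d\ge1$, be the eigenvalues of $F'(x^*)$ of modulus less than $1$, counted with multiplicity. Then*

$$\limsup_{n\to\infty}\ n^{-1-1/d}\log\|\hat h_n-x^*\|\le-c(\mu).$$

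The fixed point need not be attracting or isolated. We need three lemmas.

**LEMMA 2.1.** *Suppose that $g_n\to0$ and that $x_n=x^*+G(g_n)$ for large $n$, where $G:(\mathbb C^p,0)\to(\mathbb C^p,0)$ is a holomorphic germ. Then $\|\hat h_n-x^*\|^2\le Q_n^*$ for large $n$.*

*Proof.* By Cauchy's estimates, $G(g)=\sum_{k\ge1}G_kg^{\otimes k}$ with linear maps $G_k$ of norm at most $K^k$, for some $K$. For large $n$ we have $KR_n\le1/2$. Then

$$\|\hat h_n-x^*\|\le\sum_{k\ge1}K^k\Big\|\sum_i\gamma_ig_i^{\otimes k}\Big\|\le\Big(\sum_{k\ge1}4^{-k}\Big)^{1/2}Q_n(\gamma)^{1/2}.\qquad\blacksquare$$

**LEMMA 2.2.** *Let $\Psi:(\mathbb C^d,0)\to(\mathbb C^d,0)$ and $\Gamma:(\mathbb C^d,0)\to(\mathbb C^p,0)$ be holomorphic germs, and let the eigenvalues $\mu_i$ of $\Psi'(0)$ satisfy $|\mu_i|<1$. Let $s\ge1$ be an integer. Suppose that $z_k\to0$, and that $z_{k+1}=\Psi(z_k)$ and $g_{sk}=\Gamma(z_k)$ for large $k$. Then*

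$$\limsup_{n\to\infty}\ n^{-1-1/d}\log\sqrt{Q_n^*}\le-s^{-1-1/d}c(\mu).$$

*Proof.* Put $a_i=\log(1/|\mu_i|)$ if $\mu_i\ne0$. For the zero eigenvalues, let $a_i$ be a common number $L$, larger than the other $a_i$.

Bring $\Psi'(0)$ to lower triangular Jordan form. By the Poincaré–Dulac procedure [2, Ch. 5], a polynomial change of variables removes from each component $\Psi_i$ all monomials $z^\alpha$ with $\mu^\alpha\neq\mu_i$ and $2\le|\alpha|\le\max a/\min a$. Apart from $z_i$, every remaining monomial of $\Psi_i$ is of one of three kinds:

- it has $\langle a,\alpha\rangle>a_i$;
- it has $\langle a,\alpha\rangle=a_i$ and $|\alpha|\ge2$;
- it is $z_{i-1}$, and $a_{i-1}=a_i$.

Let $b_i=(1-\sqrt\kappa)(a_i+\kappa-i\kappa^2)$ with $\kappa>0$ small. Then $b_i<a_i$, and $\langle b,\alpha\rangle>b_i$ in all three cases.

Now rescale $z_i$ by the factor $n^{-Ab_i}$, where $A$ is a large constant. As $n\to\infty$, the norm $\|\Psi_i\|_1$ in the new variables tends to $|\mu_i|$. So for large $n$,

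$$\|\Psi_i\|_1\le e^{-b_i},\qquad\sum_{l=1}^p\|\Gamma_l\|_1\le\frac1{2n}.$$

Put $k_0=\lceil\sqrt n\rceil$. Since $z_k\to0$ geometrically, $z_{k_0}$ lies in the new unit polydisc.

Order the multi-indices by $b$, and put $\theta_j=\mu^{\alpha_j}$. Let $J_j$ be the $\|\cdot\|_1$-closed span of the $z^{\alpha_l}$ with $l\ge j$, and let $U\varphi=\varphi\circ\Psi$. The series $Uz^{\alpha_l}$ has norm at most $e^{-t_l}$. It equals $\theta_lz^{\alpha_l}$ plus monomials of larger weight. Thus $U-\theta_j$ maps $J_j$ into $J_{j+1}$, with norm at most $2e^{-t_j}$.

Take $N=\lfloor n/s\rfloor-k_0$ and form the Richardson polynomial

$$P(w)=\prod_{j=1}^N\frac{w-\theta_j}{1-\theta_j}=\sum_{k=0}^Np_kw^k.$$

Since $\prod_j(1-e^{-t_j})>0$, for every $\varphi\in J_1$ we get

$$\Big|\sum_kp_k\varphi(z_{k_0+k})\Big|=|(P(U)\varphi)(z_{k_0})|\le C2^Ne^{-S_N}\|\varphi\|_1.$$

Let $\gamma_{s(k_0+k)}=\operatorname{Re}p_k$, and let the other $\gamma_i$ be zero. Then $\sum\gamma_i=1$. Apply the last bound to all products $\varphi=\Gamma_{l_1}\cdots\Gamma_{l_r}$. As $R_n\ge1/n$, we obtain

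$$Q_n(\gamma)^{1/2}\le C2^Ne^{-S_N}\sum_{r\ge1}\Big(n\sum_l\|\Gamma_l\|_1\Big)^r\le C2^Ne^{-S_N}.$$

Use (2.1), then let $\kappa\to0$ and $L\to\infty$. ∎

The next lemma is the stable manifold theorem. We recall Irwin's proof [8], which does not require invertibility.

**LEMMA 2.3.** *Let $\Phi:(\mathbb C^p,0)\to(\mathbb C^p,0)$ be holomorphic, and let $y_{k+1}=\Phi(y_k)\to0$ geometrically. Let $V$ be the spectral subspace of $\Phi'(0)$ for the open unit disc. There are holomorphic germs $W:(V,0)\to(\mathbb C^p,0)$ and $\Psi:(V,0)\to(V,0)$ such that $W'(0)$ is the inclusion, $\Psi'(0)=\Phi'(0)|_V$ and $W\circ\Psi=\Phi\circ W$. Moreover, for large $k$, $y_k=W(z_k)$ with $z_{k+1}=\Psi(z_k)\to0$.*

*Proof.* Let $\Pi$ be the spectral projection onto $V$. Choose $q<1$ larger than the spectral radius on $V$ and such that $y_k=O(q^k)$. On sequences with norm $\sup_kq^{-k}\|w_k\|$, consider the holomorphic map

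$$w\mapsto\big(\Pi w_0,\ (w_{k+1}-\Phi(w_k))_{k\ge0}\big).$$

Its derivative at $0$ is invertible: solve forwards on $V$ and backwards on $\ker\Pi$. So the orbits of small norm are parametrized holomorphically by $z=\Pi w_0$. Put $W(z)=w_0$ and $\Psi=\Pi\circ\Phi\circ W$. Shifts of small orbits are small, and so are the distant tails of $(y_k)$. This gives the assertions. ∎

*Proof of Theorem 2.1.* By Lemma 2.3, $x_n=x^*+W(z_n)$ and $g_n=\Gamma(z_n)$ for large $n$, where $\Gamma=W\circ\Psi-W$. The derivative $\Gamma'(0)=W'(0)(\Psi'(0)-I)$ is injective, so $\Gamma$ has a holomorphic left inverse $\Gamma^-$ near $0\in\mathbb C^p$. Apply Lemma 2.1 with $G=W\circ\Gamma^-$, and Lemma 2.2 with $s=1$. ∎

If the $g_i$ are distinct and nonzero, the matrix of (1.4) is positive definite, and $\hat h_n$ is computed as follows.

**Algorithm 1**

a. Form $R_n$ and the matrix $K_{ij}=\langle g_i,g_j\rangle/(R_n^2-\langle g_i,g_j\rangle)$.

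b. Solve $Kw=(1,\dots,1)^t$.

c. Set $\hat h_n=\sum w_ix_i/\sum w_i$.

### 2.2. *Acceleration of the gradient method*

**THEOREM 2.2.** *Let $p\ge2$, and let $f$ satisfy (1.3) and have minimizer $x^*$. For every $x_0$ there is $c'>0$ such that the sequence (1.2) satisfies*

$$\|\hat h_n-x^*\|\le\exp(-c'n^{p/(p-1)})\quad\text{for all large }n.$$

The exponent is larger than $1+1/p$ because one direction is neutral: the zigzags of the method form a continuous family.

Put $A=\nabla^2f(x^*)$ and $u_n=g_n/\|g_n\|$. Let $P_t$ be the projection onto the eigenspace of $A$ for the eigenvalue $t$. We adapt Akaike's monotonicity argument for quadratics [1] (see also [17]).

**LEMMA 2.4.** *Assume (1.3), and that $g_n\ne0$ for all $n$. Then either $\|g_{n+1}\|=O(\|g_n\|^2)$, or $u_{2k}$ converges geometrically to a vector that has nonzero components in exactly two eigenspaces of $A$.*

*Proof.* Put $\varepsilon_n=\|g_n\|$. Classically, $f(x_n)-f(x^*)$ is comparable to $\varepsilon_n^2$ and decreases by a fixed factor at each step. So $\varepsilon_n\to0$ geometrically and $\sum_{k\ge n}\varepsilon_k=O(\varepsilon_n)$.

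Let $A_n=A+O(\varepsilon_n)$ be the mean of $\nabla^2f$ on $[x_n,x_{n+1}]$. Put $\omega_n=1/\lambda_n$ and $\sigma_n=\omega_n\varepsilon_{n+1}/\varepsilon_n$. Then

$$\sigma_nu_{n+1}=(\omega_n-A_n)u_n,\qquad\langle u_n,u_{n+1}\rangle=0. \tag{2.2}$$

Hence $\omega_n=\langle A_nu_n,u_n\rangle$ and $\sigma_n=-\langle A_nu_n,u_{n+1}\rangle$. By symmetry of $A$,

$$\sigma_{n+1}\langle u_{n+2},u_n\rangle=\sigma_n+O(\varepsilon_n). \tag{2.3}$$

Thus $\sigma_{n+1}\ge\sigma_n-C\varepsilon_n$. The bounded sequence $\sigma_n$ therefore has a limit $\sigma$, and $\sigma_n\le\sigma+C\varepsilon_n$. If $\sigma=0$, the first alternative holds.

Suppose that $\sigma>0$. Summing (2.3) gives $\sum\|u_{n+2}-u_n\|^2<\infty$. From now on $n$ is even. By (2.2),

$$P_tu_{n+2}=\chi_n(t)P_tu_n+O(\varepsilon_n),\qquad\chi_n(t)=\frac{(t-\omega_n)(t-\omega_{n+1})}{\sigma_n\sigma_{n+1}}. \tag{2.4}$$

Every limit point $u$ of $(u_n)$ is thus annihilated by a quadratic polynomial in $A$. It also satisfies $\|Au-\langle Au,u\rangle u\|=\sigma$. So it has components in exactly two eigenspaces, say for $\ell<\ell'$, and $\|P_\ell u\|\,\|P_{\ell'}u\|(\ell'-\ell)=\sigma$. The vector of weights $(\|P_tu_n\|^2)_t$ therefore has finitely many limit points. Its increments tend to zero, so it converges. This fixes $\ell$ and $\ell'$.

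Put $w_n=\|(I-P_\ell-P_{\ell'})u_n\|$ and $\delta_n=w_n^2+\varepsilon_n$. Up to $O(\varepsilon_n)$, the numbers $\omega_n,\omega_{n+1},\sigma_n,\sigma_{n+1}$ are smooth functions of the weights. For a quadratic $f$ and $w_n=0$, they satisfy

$$\omega_n+\omega_{n+1}=\ell+\ell',\qquad\omega_n\omega_{n+1}=\ell\ell'+\sigma_n^2,\qquad\sigma_{n+1}=\sigma_n.$$

In general these identities hold up to $O(\delta_n)$. Hence

$$\chi_n(t)=1+\frac{(t-\ell)(t-\ell')}{\sigma_n^2}+O(\delta_n)\ \longrightarrow\ \chi(t):=1+\frac{(t-\ell)(t-\ell')}{\sigma^2}. \tag{2.5}$$

For $t\ne\ell,\ell'$ we have $\chi(t)\ne1$. So (2.4) gives $w_n=O(\|u_{n+2}-u_n\|+\varepsilon_n)$, and $\sum\delta_n<\infty$.

Fix an eigenvalue $t\ne\ell,\ell'$. If $|\chi(t)|<1$, then $P_tu_n\to0$ geometrically by (2.4). If $|\chi(t)|\ge1$, then $|\chi_n(t)|\ge1-C\delta_n$ for large $n$. In the borderline case $\chi(t)=-1$, this follows from (2.5) and $\sigma_n\le\sigma+C\varepsilon_n$. Iterating (2.4), and using $P_tu_n\to0$ and $\sum\delta_n<\infty$, we then find

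$$\|P_tu_n\|=O(\varepsilon_n). \tag{2.6}$$

So $\delta_n\to0$ geometrically. Since $\chi_n(\ell)$ and $\chi_n(\ell')$ are $1+O(\delta_n)$, the same is true of $u_{n+2}-u_n$. ∎

*Proof of Theorem 2.2.* Lemma 2.1 applies with $G=(\nabla f)^{-1}-x^*$. If the method terminates or converges quadratically, it suffices to bound $Q_n^*$ by taking $\gamma_n=1$.

Otherwise, by Lemma 2.4, $(x_{2k}-x^*)/\|x_{2k}-x^*\|$ converges geometrically to a unit vector $v$ with components in exactly two eigenspaces. Let $M$ be the map $x_n\mapsto x_{n+1}$, and let $M_0$ be the same map for $\frac12\langle Ax,x\rangle$. The function $\nabla f(x^*+rw)/r$ is analytic in $(r,w)$. Applying the implicit function theorem to the line search equation, we get

$$M(x^*+rw)=x^*+r\,\tilde M(r,w),\qquad\tilde M(0,w)=M_0w, \tag{2.7}$$

with $\tilde M$ analytic near $(0,w)$ for each $w\ne0$.

If $w$ lies in the plane spanned by $P_\ell v$ and $P_{\ell'}v$ and is not an eigenvector, then $M_0^2w$ is a positive multiple of $w$. For $w=v$ the factor is

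$$\rho=\sigma^2/(\ell\ell'+\sigma^2).$$

Use the chart

$$x=x^*+\xi(v+y),\qquad\xi\in\mathbb R,\quad y\perp v. \tag{2.8}$$

By (2.7), $M^2$ becomes an analytic map $\Phi(\xi,y)$ near the origin. The origin lies on a line of fixed points of $\Phi$ contained in $\{\xi=0\}$. Thus $\Phi'(0)$ has the eigenvalues $1$ and $\rho$. The number $d$ of its eigenvalues in the open unit disc therefore satisfies $1\le d\le p-1$.

In this chart the even iterates tend geometrically to the origin, and $\nabla f$ is an analytic function of $(\xi,y)$ vanishing there. Lemma 2.3, followed by Lemma 2.2 with $s=2$, completes the proof. ∎

**Remark 2.1.** In the second case of Lemma 2.4, $u_{n+2}-u_n\to0$. So for $p\ge3$ and $f$ as in (1.3), the Gram hypothesis of [12] can hold only if the gradient method already converges quadratically.

### 2.3. *Optimality for fixed point iterations*

A *sequence transformation* is any family of maps $T_n:(\mathbb R^p)^{n+1}\to\mathbb R^p$. No regularity is required. We consider $\mu\in\mathbb C^d$ with $0<|\mu_i|<1$ such that, for some $\kappa,\tau>0$,

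$$|\mu^\beta-1|\ge\kappa\|\beta\|^{-\tau}\qquad\text{for all }\beta\in\mathbb Z^d\setminus\{0\}. \tag{2.9}$$

By the Borel–Cantelli lemma, this holds for almost every choice of real eigenvalues and conjugate pairs.

**THEOREM 2.3.** *Let $F$ be analytic near a fixed point $x^*$. Suppose that the eigenvalues $\mu_1,\dots,\mu_p$ of $F'(x^*)$ satisfy $0<|\mu_i|<1$ and (2.9). Then for almost every $x_0$ near $x^*$ the following holds.*

*For every sequence transformation $(T_n)$ there is an entire map $\Theta$, real on $\mathbb R^p$, fixing $x_0$ and arbitrarily close to the identity on any given compact subset of $\mathbb C^p$, such that the iterates $\tilde x_n$ of $\tilde F=\Theta\circ F\circ\Theta^{-1}$ from $x_0$ and their limit $\tilde x^*$ satisfy*

$$\liminf_{n\to\infty}\ n^{-1-1/p}\log\|T_n(\tilde x_0,\dots,\tilde x_n)-\tilde x^*\|\ge-c(\mu).$$

The map $\tilde F$ has the same eigenvalues as $F$. So Theorem 2.1 is sharp, even among transformations that are told the eigenvalues. The proof rests on the following lemma.

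**LEMMA 2.5.** *Let $y_k\in\mathbb R^p\setminus\{0\}$, and let $\mu\in\mathbb C^d$ satisfy $0<|\mu_i|<1$ and (2.9). Suppose that for some $q\in(0,1)$ there are complex polynomials $\pi_1,\dots,\pi_d$ with*

$$\pi_i(0)=0,\qquad\pi_i(y_k)=\mu_i^k(1+O(q^k)). \tag{2.10}$$

*Then there are real polynomials $\psi_n$ with $\psi_n(0)=1$ and $\psi_n(y_0)=\dots=\psi_n(y_n)=0$ such that, for large $n$:*

(1) *$\deg\psi_n\le n\log n$ and $\log\|\psi_n\|_1\le Cn^{1+1/d}$, where $C$ depends only on $d$, $q$ and a lower bound for the $|\mu_i|$.*

(2) *If (2.10) can be achieved for every $q$, then $C$ may be replaced by $c(\mu)+o(1)$.*

*Proof.* Order the multi-indices by $b_i=\log(1/|\mu_i|)$. Put $\theta_j=\mu^{\alpha_j}$, so that $|\theta_j|=e^{-t_j}$.

We first treat one block of points. We claim that if $N$ is large and $q^{k_0}\le5^{-N}$, there is a polynomial $\psi=1+\sum_{j=1}^Nc_j\pi^{\alpha_j}$ that vanishes at $y_{k_0},\dots,y_{k_0+N-1}$ and satisfies

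$$\deg\psi=O(N^{1/d}),\qquad\log\|\psi\|_1\le S_N+k_0t_N+O(N). \tag{2.11}$$

For $0\le k<N$ and $1\le j\le N$, put

$$r_k=e^{S_{N-1-k}},\qquad s_j=e^{-S_{j-1}-(N-j)t_j},\qquad B_{kj}=\frac{\theta_j^k}{r_ks_j}.$$

Since $(t_j)$ is nondecreasing, $S_i-S_{j-1}\ge(i-j+1)t_j$ for all $i$. With $i=N-1-k$, this gives $|B_{kj}|\le1$.

The $(j,k)$ entry of the inverse of the Vandermonde matrix $(\theta_j^k)$ is the coefficient of $w^k$ in

$$\prod_{l\ne j}\frac{w-\theta_l}{\theta_j-\theta_l}.$$

In the numerator, this coefficient has modulus at most $2^N/r_k$. The denominator has modulus $s_j\Delta_j$, where

$$\Delta_j=\prod_{l<j}|1-\theta_j/\theta_l|\prod_{l>j}|1-\theta_l/\theta_j|.$$

The factors with $|t_l-t_j|\ge1$ are at least $1-e^{-1}>1/2$. The other factors correspond to lattice points in a slab of bounded width, so there are $O(N^{1-1/d})$ of them. By (2.9), each is at least $N^{-O(1)}$. Hence $\Delta_j\ge2^{-N}$ for large $N$, and the entries of $B^{-1}$ are at most $4^N$ in modulus.

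By (2.10),

$$\pi^{\alpha_j}(y_{k_0+k})=\theta_j^{k_0+k}(1+\delta_{kj}),\qquad\delta_{kj}=O(N5^{-N}).$$

The equations $\psi(y_{k_0+k})=0$ become

$$\sum_jB_{kj}(1+\delta_{kj})\,s_j\theta_j^{k_0}c_j=-1/r_k.$$

Since $N^24^N\max|\delta_{kj}|\to0$, this system has a solution with $|s_j\theta_j^{k_0}c_j|\le2N4^N$. Also $1/s_j\le e^{S_N}$ and $|\alpha_j|=O(N^{1/d})$. This proves (2.11).

(1) Put $\vartheta=\min(1,\log(1/q)/\log5)$. Starting at a fixed large index, cover the indices up to $n$ by consecutive blocks, where the block starting at $k_0$ has length $\lfloor\vartheta k_0\rfloor$. Multiply the corresponding polynomials. For each of the finitely many initial points, multiply also by $1-\langle y,y_k\rangle/\|y_k\|^2$. The blocks grow geometrically. So (2.1) and (2.11) give degree $O(n^{1/d})$ and the stated norm bound. Finally, take real parts of the coefficients.

(2) Fix $\varepsilon>0$. Use (1), with one fixed $q$, for the indices up to $k_0=\lceil\varepsilon n\rceil$. For the rest, use a single block of length $N=n$, with a new $q$ such that $q^\varepsilon\le1/5$. By (2.1), the logarithm of the norm of the product is at most $(c(\mu)+O(\varepsilon)+o(1))n^{1+1/d}$. Now let $\varepsilon\to0$ sufficiently slowly with $n$. ∎

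*Proof of Theorem 2.3.* Condition (2.9) excludes resonances. By Poincaré's linearization theorem [2, Ch. 5], there are holomorphic coordinates $z_i$ centred at $x^*$ with $z_i\circ F=\mu_iz_i$. For almost every $x_0$ near $x^*$, all $z_i(x_0)$ are nonzero.

Put $y_k=x_k-x^*$. The Taylor polynomials of $z_i/z_i(x_0)$ satisfy (2.10), and $q$ becomes arbitrarily small as their degree grows. Take $\psi_n$ from Lemma 2.5(2), and put

$$\varepsilon_n=\min_{1\le k\le n}3^{k-n}e^{-k\log^2k}/\|\psi_k\|_1.$$

Then $\varepsilon_{n+1}\le\varepsilon_n/3$ and $\log\varepsilon_n\ge-(c(\mu)+o(1))n^{1+1/p}$. For a unit vector $e$ and signs $\eta_j=\pm1$, define

$$\Theta(x)=x+\sum_{j\ge N}\eta_j\varepsilon_j\psi_j(x-x^*)\,e.$$

This map is entire. As $N\to\infty$, it tends to the identity on compact sets, uniformly in the signs. For large $N$ it is therefore invertible near the orbit, and

$$\tilde x_k=\Theta(x_k),\qquad\tilde x^*=x^*+\sum_{j\ge N}\eta_j\varepsilon_je.$$

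Since $\psi_j(y_k)=0$ for $j\ge k$, the vector $T_n(\tilde x_0,\dots,\tilde x_n)$ depends only on the $\eta_j$ with $j<n$. In the manner of the adversary arguments of [5, 16], choose the signs successively so that

$$\Big\|T_n-x^*-\sum_{j=N}^n\eta_j\varepsilon_je\Big\|\ge\varepsilon_n.$$

The remaining terms have total norm at most $\varepsilon_n/2$. So $\|T_n-\tilde x^*\|\ge\varepsilon_n/2$ for every $n\ge N$. ∎

**Remark 2.2.** Analyticity cannot be replaced by $C^\infty$ smoothness. Let $\delta_n>0$ satisfy $\delta_n^{1/n}\to0$. In the last proof, take $\varepsilon_n=2\cdot3^{-n}\sup_{k\ge n}3^k\delta_k$, and let $\psi_n$ be a standard bump of radius $\min_{k\le n}\|y_k\|$. These radii decay at most geometrically, so $\Theta$ is $C^\infty$. The error of $T_n$ is then at least $\delta_n$ for all large $n$.

### 2.4. *Optimality for the gradient method*

Let $X$ be the Banach space of entire functions that are real on $\mathbb R^p$ and have finite norm

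$$\|\varphi\|_X=\sup_{z\in\mathbb C^p}|\varphi(z)|e^{-2\|\operatorname{Im}z\|^2}.$$

By Cauchy's estimates, $f+\varphi$ satisfies (1.3) when $\|\varphi\|_X$ is small. We write $x_n(\varphi)$ for its iterates from $x_0$, and $x^*(\varphi)$ for its minimizer.

**THEOREM 2.4.** *Let $p\ge2$ and let $f$ satisfy (1.3). Suppose that $\nabla^2f(x^*)$ has simple eigenvalues $\ell_1<\dots<\ell_p$, with $\ell_i+\ell_j\ne\ell_1+\ell_p$ for $1<i<j<p$. There is a set $E$ of Lebesgue density $1$ at $x^*$ such that, for each $x_0\in E$ and each $r\ge1$, the following holds with some constant $C$.*

*Let $T_n$ be any functions of the iterates up to step $n$ and of the derivatives of the objective of orders $0,\dots,r$ at these iterates. Then there are arbitrarily small $\varphi\in X$ such that, for the objective $f+\varphi$,*

$$\|T_n-x^*(\varphi)\|\ge\exp(-Cn^{p/(p-1)})\quad\text{for infinitely many }n.$$

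Trial points used inside the line searches are not part of the data.

Put $d=p-1$. Call $a\in\mathbb R^d$ *Diophantine* if $|\langle\beta,a\rangle|\ge\kappa\|\beta\|^{-\tau}$ for some $\kappa,\tau>0$ and all nonzero $\beta\in\mathbb Z^d$. If $(\log|\mu_i|)_i$ is Diophantine, then (2.9) holds. The first of our two lemmas is an elementary form of a principle of Kleinbock [10].

**LEMMA 2.6.** *Let $a(s)\in\mathbb R^d$ be analytic near a compact interval $I$. Suppose that its components are linearly independent, or that $a(s_0)$ is Diophantine for some $s_0\in I$. Then $a(s)$ is Diophantine for almost every $s\in I$.*

*Proof.* In both cases $\sup_I|\langle\beta,a\rangle|\ge\kappa\|\beta\|^{-\tau}$ for some $\kappa,\tau>0$.

Consider the functions $L$ in the span of the components with $\sup_I|L|=1$. By compactness and analyticity, there are $K\ge1$ and $c_0>0$ such that $\max_{j\le K}|L^{(j)}|\ge2c_0$ on $I$ for all such $L$. Their derivatives up to order $K+1$ are uniformly bounded. So $I$ splits into boundedly many intervals, on each of which $|L^{(j)}|\ge c_0$ for one $j\le K$.

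On an interval where $|L^{(j)}|\ge c_0$ with $j\ge1$, the set $\{|L|\le\delta\}$ has measure $O(\delta^{1/j})$ [4]. Hence $\{s\in I:|L(s)|\le\delta\}$ has measure $O(\delta^{1/K})$. Take $L$ proportional to $\langle\beta,a\rangle$ and $\delta=\|\beta\|^{-K(d+1)}$, and apply the Borel–Cantelli lemma. ∎

**LEMMA 2.7.** *Under the hypotheses of Theorem 2.4, there is a set $E$ of density $1$ at $x^*$ with the following property. For $x_0\in E$ there are an open ball $\mathcal N$ about $0$ in $X$, numbers $0<q_1<q<1$, an integer $D\ge1$, and analytic functions $\nu_1,\dots,\nu_d:\mathcal N\to\mathbb R$ with $q_1\le|\nu_i|\le q$, such that:*

(1) *The vector $(\log|\nu_i(0)|)_i$ is Diophantine.*

(2) *For $\varphi\in\mathcal N$, each of the sequences $y_k=x_{2k}(\varphi)-x^*(\varphi)$ and $y_k=x_{2k+1}(\varphi)-x^*(\varphi)$ has no zero term and satisfies (2.10) with $\mu_i=\nu_1(\varphi)^D\nu_i(\varphi)$.*

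*Proof.* We proceed in four steps.

*Step 1: stable zigzags.* Let $v$ be a unit vector in the plane of the two extreme eigenvectors of $A$, and not itself an eigenvector. Consider the map $\Phi$ in the chart (2.8). The step lengths of $M_0$ are even functions of each eigencomponent. Hence the eigenvalues of $\Phi'(0)$ are $1$ and

$$\nu_1=\rho=\frac{\sigma^2}{\ell_1\ell_p+\sigma^2},\qquad\nu_j=\chi(\ell_j)=1-\frac{m_j}{\sigma^2}\quad(2\le j\le d).$$

Here $m_j=(\ell_j-\ell_1)(\ell_p-\ell_j)$, and $\sigma^2$ is a nonconstant analytic function of $v$.

The $m_j$ are positive, and they are distinct by hypothesis. The derivatives of the $\log|\nu_i|$ with respect to $\sigma^2$ have their nonzero poles at the distinct points $-\ell_1\ell_p,m_2,\dots,m_d$. So these functions are linearly independent. By Lemma 2.6, $(\log|\nu_i|)_i$ is Diophantine for almost every $v$.

Call $v$ *stable* if all $|\nu_i|<1$. Near a stable $v$, write the coordinates as $(w,\zeta)\in\mathbb R\times\mathbb R^d$, where $\zeta=0$ is the line of fixed points. On a complex neighbourhood, $\Phi$ contracts $\zeta$ in a suitable norm and changes $w$ by $O(\|\zeta\|)$. The iterates of $\Phi$ thus converge uniformly to a holomorphic map $(w_\infty,0)$, with $w_\infty(w,0)=w$. In the coordinates $(w_\infty,\zeta)$, the map $\Phi$ preserves the first coordinate.

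If the $\nu_i$ are nonzero and multiplicatively independent at $v$, Poincaré's theorem with a parameter gives analytic coordinates $(w_\infty,z_1,\dots,z_d)$ near $v$ such that

$$z_i\circ\Phi=\nu_i(w_\infty)z_i. \tag{2.12}$$

Indeed, finitely many Poincaré–Dulac steps make $\Phi$ diagonal and linear in $\zeta$ up to high order. After them, $\nu_i^{-k}\zeta_i\circ\Phi^k$ converges uniformly to $z_i$.

*Step 2: most orbits reach a stable zigzag.* Let $O$ be the set of $x_0$ for which the method does not terminate and the direction of $x_{2k}-x^*$ converges to a stable $v$. By Step 1, $O$ is open.

Consider first the quadratic $\frac12\langle Ax,x\rangle$. Each $\omega_n$ is a nonconstant rational function of the starting vector. So for almost every starting vector no $\omega_n$ is an eigenvalue, and no eigencomponent of any $u_n$ vanishes. In the proof of Lemma 2.4 all terms $O(\varepsilon_n)$ are now zero. Therefore $\sigma\ge\sigma_0>0$, and (2.6) excludes $|\chi(t)|\ge1$ for $t\ne\ell,\ell'$. As $\chi>1$ outside $[\ell,\ell']$, we have $\ell=\ell_1$ and $\ell'=\ell_p$, and the limit direction is stable.

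By (2.7) and Step 1, for almost every unit vector $e$ we have $x^*+se\in O$ for all small $s>0$. By dominated convergence, $O$ has density $1$ at $x^*$.

*Step 3: the set $E$.* The map $M$ is analytic on the connected set $\mathbb R^p\setminus\{x^*\}$. Its Jacobian is not identically zero, since $\Phi$ is locally invertible at a stable $v$ with nonzero $\nu_i$. So preimages of null sets under $M$ are null.

Let $E$ consist of the $x_0\in O$ for which $(\log|\nu_i|)_i$ is Diophantine at the limit direction, and all $z_i(x_{2k})$ are nonzero for large $k$. Using countably many charts from Step 1, we see that $O\setminus E$ is a null set. This proves the density assertion and (1).

*Step 4: perturbation and polynomials.* Fix $x_0\in E$. The minimizer, the eigenvectors of the Hessian there, the map $\Phi$ and each iterate depend analytically on small $\varphi\in X$. The constructions of Step 1 use only the implicit function theorem and uniform limits, so they hold with $\varphi$ as an additional parameter.

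Fix $k$ so large that $x_{2k}$ lies well inside the chart (2.12). For $\varphi$ in a small ball $\mathcal N$, the point $x_{2k}(\varphi)$ and its later even iterates lie in this chart, with $\xi\ne0$ and all $z_i\ne0$. Define $\nu_i(\varphi)$ as the value of $\nu_i$ on this orbit. Shrinking $\mathcal N$, we may assume $q_1\le|\nu_i|\le q$. Choose $D$ with $q^D\le q_1$.

Centre the chart (2.8) at the limit direction of the orbit. Along the even iterates, $(\xi,y)=O(q^k)$, and each $z_i$ is a nonzero multiple of $\nu_i^k$. Each double step multiplies $\xi$ by $\nu_1+O(q^k)$. So $\xi$ is a nonzero multiple of $\nu_1^k(1+O(q^k))$.

Let $Z_i$ be the Taylor polynomial of degree $D$ of $z_i$ in $(\xi,y)$. Along the orbit, $Z_i=z_i(1+O(q^k))$. Both $\xi$ and $\xi y$ are linear in $x-x^*(\varphi)$. Hence $\xi^DZ_i$ is a polynomial in $x-x^*(\varphi)$ without constant term. After normalization it satisfies (2.10).

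For the odd iterates, use the functions $z_i\circ M$ in the same way. By (2.7), they are analytic in the chart at the other limit direction. ∎

*Proof of Theorem 2.4.* Fix $x_0\in E$, and take $\mathcal N$ as in Lemma 2.7, as small as we wish. Call $\varphi\in\mathcal N$ *good* if $(\log|\nu_i(\varphi)|)_i$ is Diophantine. Then $0$ is good. For good $\varphi$, the numbers $\mu_i=\nu_1^D\nu_i$ satisfy (2.9), because $\beta\mapsto\beta+D(\sum\beta_i)e_1$ is an injective linear map of $\mathbb Z^d$.

Let $\varphi$ be good, and write $y=x-x^*(\varphi)$. Apply Lemma 2.5(1) to the even and to the odd iterates, and multiply the two polynomials. We obtain $\psi_n(y)$, of degree $O(n\log n)$, which vanishes at the iterates up to step $n$ and has $\psi_n(0)=1$.

For a real polynomial $P$ of degree $k$,

$$\|Pe^{-\|y\|^2}\|_X\le(k+1)^k\|P\|_1.$$

So there is $C_1$, independent of $\varphi$, such that for all large $n$ the function

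$$\phi_n(x)=\delta_n\langle y,e_1\rangle\,\psi_n(y)^{r+1}e^{-\|y\|^2},\qquad\delta_n=\exp(-C_1n^{1+1/d}),$$

satisfies $\|\phi_n\|_X\le e^{-n}$. Its derivatives of orders $0,\dots,r$ vanish at the iterates up to step $n$. Also $\|\nabla\phi_n(x^*(\varphi))\|=\delta_n$.

For large $n$, the segment $\varphi+s\phi_n$, $0\le s\le1$, lies in $\mathcal N$. The optimal step is characterized by the orthogonality of successive gradients. Hence all objectives on this segment produce the same data up to step $n$, and the same $T_n$.

Let $L$ bound the Hessians near $x^*$ for all perturbations in $\mathcal N$. Then

$$\|x^*(\varphi+s\phi_n)-x^*(\varphi)\|\ge s\delta_n/L.$$

By Lemma 2.6, $\varphi+s\phi_n$ is good for some $s\in[1/2,1]$. For one of the two good perturbations $\varphi$ and $\varphi+s\phi_n$, the error of $T_n$ is therefore at least $\delta_n/(4L)$.

Start from $\varphi=0$ and repeat this step at indices $n_1<n_2<\cdots$, keeping that perturbation each time. Choose the indices to grow so fast that the perturbations converge in $\mathcal N$, and that all changes after stage $j$ together move the minimizer by at most $\delta_{n_j}/(8L)$. These later changes leave the data up to step $n_j$ intact. For the limit $\varphi$, the error of $T_{n_j}$ is thus at least $\delta_{n_j}/(8L)$ for every $j$. Since $1+1/d=p/(p-1)$, the theorem follows with $C=C_1+1$. ∎

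## 3. Examples

The rates below are consequences of Section 2. Like all our results, they are asymptotic and refer to exact arithmetic.

**EXAMPLE 1.** Let $F(u,v)=(u/2+v^2,\ v/3+u^2)$, with $x_0$ near $x^*=0$. The eigenvalues $1/2$ and $1/3$ satisfy (2.9) by Baker's theorem [3, Ch. 3]. The error of the iterates is typically of order $2^{-n}$, whereas

$$\|\hat h_n\|\le\exp(-(c+o(1))n^{3/2}),\qquad c=\tfrac23\sqrt{2\log2\,\log3}=0.8227\ldots$$

By Theorem 2.3, for almost every such $x_0$, no transformation has a larger constant on all nearby analytic conjugates of $F$.

**EXAMPLE 2.** Let $F(u,v)=(u/2,\ v(1+u))$. The fixed points fill a line, and the limit $x^*=(0,\ v_0\prod_{k\ge0}(1+2^{-k}u_0))$ depends on the starting point. A method that alters the iteration will in general reach a different fixed point. Theorem 2.1 applies with $d=1$ and gives

$$\|\hat h_n-x^*\|\le2^{-(1/2-o(1))n^2}.$$

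**EXAMPLE 3.** Let $p=2$, let $f$ satisfy (1.3), and suppose that the method does not terminate. Then $u_{n+2}=\pm u_n$, so $\sigma=|\langle Au_0,u_1\rangle|$. If $\sigma>0$, put $\rho=\sigma^2/(\det A+\sigma^2)$. The error of the gradient method is of order $\rho^{n/2}$. The proof of Theorem 2.2, with $d=1$ and $s=2$, gives

$$\|\hat h_n-x^*\|\le\rho^{(1/8-o(1))n^2}.$$
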